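# The Conflict between Admissibility and Consonance in One-Sided Score Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** MinP score tests do two jobs: they test whether a non-negative parameter vector is zero, and they select its non-zero elements. One would like such a procedure to control the familywise error rate, to be admissible as a global test, and to be consonant, so that every global rejection names an element. This paper asks whether any procedure has all three properties. In the Gaussian limit problem, we give a linear condition on the covariance that is necessary and sufficient for one to exist at every level. When the condition fails, every consonant procedure is uniformly dominated at small levels, with a maximal power gain that tends to one. Under a further sharp condition, the classical $\bar\chi^2$ test dominates all consonant procedures at once. We also find the exact cost of an admissible global test for the individual tests. With $k$ equicorrelated scores, the conflict begins at correlation asymptotic to $\log\{k/(k-1)\}/\{2\log(1/\alpha)\}$ as the level $\alpha\to0$, and at correlation of order $\sqrt{\log k}/k$ when $\alpha$ is fixed. We apply the results to linear regression, ARCH and random coefficient models.

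## 1. Introduction

One-sided tests of several parameters have a long history, surveyed by Silvapulle and Sen (2005). The classical tests show that some parameter is positive without saying which. Cavaliere, Lu, Rahbek and Yang (2021), hereafter CLRY, proposed MinP score tests to fill this gap, and studied their admissibility and their familywise error rate (FWER). Their MinP-s test is consonant in the sense of Gabriel (1969): it rejects an individual hypothesis whenever it rejects the global one. Their MinP-sc and MinP-st tests are not consonant, but have markedly higher global power in some of their simulations.

This paper asks whether the trade-off is a feature of those tests or of the problem. *Can a procedure that controls the FWER be both consonant and admissible as a global test?* We place no restriction on its form. It may be randomized or non-monotone, and it may use the sign constraints on the other parameters.

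The answer depends on the correlation of the scores. We characterize the covariances for which such a procedure exists at every level. For all others, as the level tends to zero, any admissible test has an alternative at which it rejects with probability close to one while nothing can be selected. The conflict is also present at conventional levels. With 100 parameters, score correlations of at least $0.2$ and level $0.05$, the probability of such an unexplained rejection is at least $0.78$ at some alternative. We also give a sharp condition under which the $\bar\chi^2$ test is uniformly more powerful than every consonant procedure at small levels. For two parameters it is that the score correlation exceed $\cos 1\approx0.54$.

Earlier work studies consonance under other criteria. Romano et al. (2011) show that it can be imposed without losing individual rejections, and Bittman et al. (2009) construct maximin consonant tests. Goeman et al. (2021) study admissibility in terms of rejection sets, and Cohen and Sackrowitz (2005) in terms of the risks of the individual tests. Lu (2019) shows that MinP combinations of admissible tests remain admissible.

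Closest to our question is Rosenblum (2014). For two independent subpopulations, he constructs procedures that reject a subpopulation hypothesis whenever the pooled test rejects. Rosenblum et al. (2014) and Li and Dong (2026) optimize related bivariate problems. These studies fix the global test or the power criterion in advance. Our results cover all admissible global tests and all selection rules, in any dimension.

### Structure of the paper

Section 2 describes the limit problem. Section 3 treats global power, and Section 4 treats selection and the correlation thresholds. Section 5 gives applications and Section 6 concludes. Proofs are in the appendix.

### Notation

Let $k\ge2$, $K=\{1,\dots,k\}$ and $\mathcal C=[0,\infty)^k$. The coordinate vectors are $e_i$, and $1_I=\sum_{i\in I}e_i$. Inequalities between vectors or matrices are elementwise. A set is lower if it contains every point below one of its points, and upper if its complement is lower. The standard normal distribution function and density are $\Phi$ and $\phi$, and $z_p=\Phi^{-1}(1-p)$. Throughout, $0<\alpha<1/2$ and $z=z_\alpha$.

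## 2. Set up

CLRY base their tests on the inverse Hessian times the score, evaluated at the restricted estimate. By their Lemma 2.1, under local alternatives $\gamma/\sqrt T$ the relevant block, scaled by $\sqrt T$, converges to

$$U\sim N(\gamma,\mathcal G),\qquad \gamma\in\mathcal C,\tag{2.1}$$

with $\mathcal G$ positive definite. All our theorems concern (2.1) with $\mathcal G$ known. The hypotheses are $\mathsf H_0:\gamma=0$ and $\mathsf H_{0i}:\gamma_i=0$, $i\in K$.

Put $J=\mathcal G^{-1}$ and $S=JU\sim N(J\gamma,J)$. We rescale the coordinates so that $J_{ii}=1$. Then $J$ is the correlation matrix of the scores $S$. We use the inner product $\langle a,b\rangle=a'Jb$ and its norm $\|\cdot\|$. In this geometry $U-\gamma$ is standard normal and

$$dP_\gamma/dP_0=\exp\{\langle\gamma,U\rangle-\|\gamma\|^2/2\}.$$

A selection rule is a possibly randomized function $\hat K\subseteq K$ of $U$. It is *valid* if

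$$P_\gamma(\gamma_i=0\text{ for some }i\in\hat K)\le\alpha\quad\text{for all }\gamma\in\mathcal C .$$

A *consonant procedure* is a valid rule together with the global test that rejects exactly when $\hat K\ne\emptyset$. A level $\alpha$ test $\varphi$ of $\mathsf H_0$ is *admissible* if no level $\alpha$ test is at least as powerful on $\mathcal C\setminus\{0\}$ and more powerful somewhere.

We call $(\alpha,J)$ *compatible* if some consonant procedure has an admissible global test. The size of the conflict is measured by

$$\Delta(\alpha,J)=\inf_{\varphi\text{ admissible}}\ \inf_{\hat K\text{ valid}}\ \sup_{\gamma\in\mathcal C}\{E_\gamma\varphi-P_\gamma(\hat K\ne\emptyset)\}.$$

Compatibility implies $\Delta=0$. The rule that selects index 1 with probability $\alpha$, whatever the data, shows that $\Delta\le1-\alpha$.

*Remark 1.* A lower bound on $\Delta$ has two consequences. First, any admissible test paired with any valid rule rejects without selecting, with worst-case probability at least $\Delta$. Second, every consonant procedure is uniformly dominated by a test whose maximal power gain is at least $\Delta$. To see this, consider the level $\alpha$ tests that are at least as powerful as the given one. By weak compactness, one of them maximizes power averaged over a positive density on $\mathcal C$. It is admissible because power functions are continuous.

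The following characterization is classical. Sufficiency is due to Stein (1956); see Lehmann and Romano (2005, Section 6.7). Necessity follows from the complete class theorem of Eaton (1970) and the completeness of the normal family.

**Lemma 2.1.** *A level $\alpha$ test is admissible if and only if it has size exactly $\alpha$ and equals $\mathbb 1(S\notin A)$ almost everywhere, for a closed convex lower set $A$.*

*Remark 2.* The MinP-s test accepts when every $U_i/\sqrt{\mathcal G_{ii}}$ is below a constant. This region is always a lower set in $U$, but it is a lower set in $S$ only if $\mathcal G\ge0$. The admissibility of MinP-s stated after Theorem 3.1 of CLRY therefore needs that condition. This is immediate from Lemma 2.1. Our question is whether a different procedure can succeed where MinP-s does not.

Let $F_i=\{\gamma\in\mathcal C:\gamma_i=0\}$, let $\Pi_i$ be the projection on $F_i$, and put $d_i(x)=\|x-\Pi_ix\|$. Define

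$$\sigma_i=\max\{d_i(u):u\in\mathcal C,\ \|u\|=1\}\in(0,1],\qquad \sigma=\max_i\sigma_i .$$

Since $d_i(u)=\|u\|$ exactly when $\Pi_iu=0$,

$$\sigma_i=1\iff\text{some non-zero }u\ge0\text{ has }(Ju)_j\le0\text{ for all }j\ne i.\tag{2.2}$$

This can be checked by linear programming. For $u\in\mathcal C$ we have $d_i(u)\le u_id_i(e_i)$, because $F_i$ is a convex cone. If $J\ge0$, then also $u_i\le\|u\|$ and $J_{ij}e_j\in F_i$ for $j\ne i$. Hence

$$J\ge0\implies\sigma_i=d_i(e_i)\le\min_{j\ne i}(1-J_{ij}^2)^{1/2}.\tag{2.3}$$

Finally, let $\bar\chi=\max\{u'S:u\in\mathcal C,\|u\|=1\}$, and define $\bar c$ by $P_0(\bar\chi>\bar c)=\alpha$. The $\bar\chi^2$ test rejects when $\bar\chi>\bar c$. It is the limit of the test based on $\tilde t_c$ in CLRY. Since $S_1\le\bar\chi\le\|U\|$, we have $\bar c/z\to1$ as $\alpha\to0$.

**Lemma 2.2.**

*(i) If $\varphi$ is admissible, there is a unit vector $u\in\mathcal C$ such that, almost everywhere,*
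$$\mathbb 1(u'S>\bar c)\le\varphi\le\mathbb 1(\bar\chi>z).$$

*(ii) If the event $E$ is an upper set in $S$, and $J\gamma\ge t1_K$ with $t\ge0$, then*
$$P_\gamma(E)\ge\Phi\{\Phi^{-1}(P_0(E))+t\}.$$
*In particular, every admissible test has power at least $\Phi(t-z)$ at $\gamma$.*

*(iii) Every valid rule satisfies $P_\gamma(i\in\hat K)\le\Phi(d_i(\gamma)-z)$.*

Part (ii) comes from Gaussian isoperimetry. Keller et al. (2012) use a related idea to bound the power of monotone symmetric tests.

## 3. Joint testing

### 3.1. Existence of admissible consonant procedures

**Theorem 3.1.**

*(i) If $\sigma=1$, then $(\alpha,J)$ is compatible for every $\alpha$.*

*(ii) For every $s\ge0$,*
$$\Delta(\alpha,J)\ge\Phi(s-\bar c)-k\Phi(\sigma s-z).$$
*In particular, if $\sigma<1$, then $\Delta(\alpha,J)\to1$ as $\alpha\to0$.*

*Remark 3.* Thus $\Delta$ either vanishes at all levels or tends to one, and (2.2) decides which. When $\sigma<1$, every admissible test detects some signals of length just above $z$, whereas reliable selection requires length about $z/\sigma$ or more.

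### 3.2. Uniform improvement by a single test

The dominating test in Remark 1 depends on the procedure and is not explicit. Under a stronger condition, one familiar test serves for all procedures. Let

$$\bar v=E_0\big(U/\|U\|\ \big|\ U\in\mathcal C\big)$$

be the average unit vector of the cone.

**Theorem 3.2.** *If $\langle\bar v,e_i\rangle>d_i(e_i)$ for every $i$, there is $\alpha_0>0$ such that, for all $\alpha<\alpha_0$,*

$$P_\gamma(\bar\chi>\bar c)>P_\gamma(\hat K\ne\emptyset)\quad\text{for every }\gamma\in\mathcal C\setminus\{0\}\text{ and every valid }\hat K.\tag{3.1}$$

*If $\langle\bar v,e_i\rangle<d_i(e_i)$ for some $i$, then (3.1) fails for all small $\alpha$.*

*Remark 4.* Let $k=2$ and $J_{12}=\cos\theta$ with $0<\theta\le\pi/2$. The cone has angle $\theta$, so $\langle\bar v,e_i\rangle=(\sin\theta)/\theta$ and $d_i(e_i)=\sin\theta$. The condition is $\theta<1$. Equivalently, the correlation of $U_1$ and $U_2$ is below $-\cos1$.

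## 4. Multiple testing and model selection

### 4.1. Power for individual hypotheses

Suppose we give up consonance but keep admissibility. Call a valid rule *gated* if some admissible level $\alpha$ test rejects whenever $\hat K\ne\emptyset$.

**Theorem 4.1.** *Fix $J$ and $\gamma\in\mathcal C$.*

*(i) As $\alpha\to0$,*
$$\sup_{\hat K\text{ gated}}P_\gamma(i\in\hat K)=\alpha^{2/(1+\sigma_i)+o(1)}.$$
*A single rule, gated by the $\bar\chi^2$ test, attains these exponents for all $i$.*

*(ii) All $k$ exponents equal one if and only if $\mathcal G\ge0$.*

*Remark 5.* The Bonferroni rule has exponent one for every $i$. The excess $(1-\sigma_i)/(1+\sigma_i)$ is therefore the cost of an admissible gate. The procedure constructed for Theorem 3.1(i) concentrates on one hypothesis, and part (ii) shows that some neglect is unavoidable unless $\mathcal G\ge0$. In that case MinP-s already has all three properties.

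### 4.2. Correlation thresholds

Let $J(r)$ have all off-diagonal entries equal to $r$. The matrix $J(0)$ is compatible at every level, while (2.3) shows that $J(r)$ with $r>0$ is not. We now locate the transition, first for small $\alpha$. The relevant procedure applies the MinP principle to $S$ instead of $U$.

**Algorithm 1.**

1. Choose $c$ with $P_0(\max_iS_i>c)=\alpha$.
2. If $\max_iS_i>c$, reject $\mathsf H_0$ and select the index of the largest score. Otherwise select nothing.

**Theorem 4.2.** *Fix $k$ and $b>0$, and let $b_k=\log\{k/(k-1)\}$. The following hold for all sufficiently small $\alpha$.*

*(i) If $b<b_k$, Algorithm 1 is valid, consonant and admissible for every $J$ whose off-diagonal entries lie in $[0,b/z^2]$.*

*(ii) If $b>b_k$, no $J$ whose off-diagonal entries are all at least $b/z^2$ is compatible with $\alpha$.*

Since $z^2\sim2\log(1/\alpha)$, this is the first threshold in the abstract. For fixed $\alpha$ and large $k$, we use a procedure that selects by exclusion. Put $y=z_{\alpha/(2k)}$.

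**Algorithm 2.**

1. If $S_1\le z$, select nothing and stop.
2. Otherwise reject $\mathsf H_0$ and select every $j\ge2$ with $U_j/\sqrt{\mathcal G_{jj}}>y$.
3. If there is no such $j$, select index 1.

**Theorem 4.3.**

*(i) If all entries of $J$ are at least $r>0$, then for every $m\in K$ and $\delta>0$,*
$$\Delta(\alpha,J)\ge\Phi(rm\delta-z)-\alpha-m\,\Phi\big(\delta-z_{\alpha/(k-m+1)}\big).\tag{4.1}$$
*Consequently, if $\alpha$ is fixed and $rk/\sqrt{\log k}\to\infty$, then $\Delta\to1-\alpha$.*

*(ii) If $0\le r\le\alpha\phi(y)/\{3\phi(z)\}$, Algorithm 2 is valid, consonant and admissible for $J(r)$.*

*Remark 6.* For fixed $\alpha$, $\phi(y)\sim\alpha\sqrt{2\log k}/(2k)$. The two parts therefore match in order: $\Delta$ moves from zero to its largest possible value at correlations of order $\sqrt{\log k}/k$. Algorithm 2 serves to prove sharpness and is not a practical recommendation.

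## 5. Applications

We consider the limit problems of the three models studied by CLRY.

### 5.1. Linear models

Let $y_n=Z_n'\gamma+X_n'\beta+\epsilon_n$ with homoskedastic errors. Then $J$ is the correlation matrix of $Z_n$ after partialling out $X_n$.

**Proposition 1.** *Suppose $J\ge0$. Then $(\alpha,J)$ is compatible for every $\alpha$ if and only if some row of $J$ vanishes off the diagonal. If $k=2$ and $J_{12}=r$, then for every $\delta>0$,*

$$\Delta\ge\Phi\{(1+r)\delta-z\}-2\Phi\{\delta\sqrt{1-r^2}-z\}.\tag{5.1}$$

The bound (5.1) increases with $r$. Table 1 evaluates it and (4.1).

*Table 1. Lower bounds on $\Delta$ when all score correlations are at least $r$.*

| $k$ | $r$ | $\alpha$ | Inequality | Lower bound |
|---|---|---|---|---|
| 2 | 0.50 | 0.05 | (5.1), $\delta=1.2$ | 0.016 |
| 2 | 0.45 | 0.01 | (5.1), $\delta=1.5$ | 0.11 |
| 100 | 0.20 | 0.05 | (4.1), $m=30$, $\delta=0.6$ | 0.78 |

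CLRY report inferior global power for MinP-s in their design with $\rho=-0.45$, which corresponds to $r=0.45$. At level $0.01$, every consonant procedure is inadmissible in that design. Our bounds do not settle it at level $0.05$.

### 5.2. ARCH models

At the null of no ARCH effects, CLRY obtain $\mathcal G=I$. There is no conflict in the limit problem, and MinP-s has all three properties.

### 5.3. Random coefficient models

Here $\gamma$ contains the variances of the coefficients on $Z_n$. The score statistic is asymptotically the slope in a regression of squared residuals on a constant and the squares $Z_{n,i}^2$. With errors independent of the regressors and finite fourth moments, $J$ is the correlation matrix of these squares.

For centred jointly normal regressors with correlations $\varrho_{ij}$, this gives $J_{ij}=\varrho_{ij}^2\ge0$. By Proposition 1, the conflict arises at small levels whatever the signs of the correlations, unless some regressor is uncorrelated with all the others.

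## 6. Conclusion

The choice between global power and consonance seen in MinP score tests belongs to the testing problem itself. It can be avoided at every level exactly when (2.2) holds for some parameter, and small positive score correlations suffice to force it. We have not determined the exact threshold for fixed $\alpha$ and $k$, or the cases of equality in Theorems 3.2 and 4.2.

## APPENDIX: PROOFS

We use three elementary facts. The Neyman–Pearson lemma gives, for any event $E$, possibly involving randomization,

$$P_{\gamma^*}(E)\le\Phi\{\Phi^{-1}(P_\gamma(E))+\|\gamma^*-\gamma\|\}.\tag{A.1}$$

The function $\log\Phi$ is concave, and its derivative at $-t\le0$ lies in $[t,t+1]$. Hence

$$\Phi(x-t)\ge\Phi(-t)e^{x(t-x)},\qquad0\le x\le t.\tag{A.2}$$

The residual $w=x-\Pi_ix$ is orthogonal to $\Pi_ix$ and has non-positive inner product with every point of $F_i$. Hence

$$\langle u,w\rangle\le\langle u-\Pi_iu,w\rangle\le d_i(u)\|w\|.\tag{A.3}$$

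We write $\hat\imath=\min\hat K$ when $\hat K\ne\emptyset$, and recall that $\alpha=\exp\{-z^2/2+O(\log z)\}$ as $\alpha\to0$.

**Proof of Lemma 2.2.** (i) Take $A$ from Lemma 2.1, and let $h(u)=\sup_{s\in A}u's$. As $A$ is lower, $h$ is infinite outside $\mathcal C$. So $A$ is the intersection of the halfspaces $\{u's\le h(u)\}$ over unit vectors $u\in\mathcal C$. By lower semicontinuity, $h$ attains a finite minimum $t$ at one such $u$. Then

$$\{u'S>t\}\subseteq\{S\notin A\}\subseteq\{\bar\chi>t\}.$$

The middle event has null probability $\alpha$, so $z\le t\le\bar c$.

(ii) View $E$ as a set of values of $U$. Suppose $x\in E$ and $\|v-x\|\le t$. As each $e_i$ is a unit vector, $Jv\ge Jx-t1_K$. Thus $J(v+\gamma)\ge Jx$ and $v+\gamma\in E$. Therefore $P_\gamma(E)$ is at least the $P_0$-probability of the $t$-neighbourhood of $E$. The Gaussian isoperimetric inequality (Borell, 1975) states that this is at least $\Phi\{\Phi^{-1}(P_0(E))+t\}$.

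(iii) Validity gives $P_{\Pi_i\gamma}(i\in\hat K)\le\alpha$. Apply (A.1). ∎

**Proof of Theorem 3.1.** (i) Take $i$ and a unit vector $u$ as in (2.2). Put $\hat K=\{i\}$ if $u'S>z$, and $\hat K=\emptyset$ otherwise. For $\gamma\in F_i$ the mean of $u'S$ is non-positive, so the rule is valid. As $u\ge0$, its global test is admissible by Lemma 2.1.

(ii) Given $\varphi$, take $u$ from Lemma 2.2(i) and put $\gamma=su$. Then $E_\gamma\varphi\ge\Phi(s-\bar c)$. Lemma 2.2(iii) gives $P_\gamma(\hat K\ne\emptyset)\le k\Phi(\sigma s-z)$. For the limit, take $s=\lambda z$ with $1<\lambda<1/\sigma$. ∎

**Lemma A.1.** *Let $Q_i(x)=\|\Pi_ix\|^2+\max\{d_i(x),z\}^2$. For every valid rule and Borel set $B$, as $\alpha\to0$,*

$$P_0(i\in\hat K,\ U\in B)\le\exp\Big\{-\tfrac12\min\big(4z^2,\inf_BQ_i\big)+O(z)\Big\},$$

*where the implied constant depends only on $k$.*

**Proof.** The event $\|U\|>2z$ has probability at most $\exp\{-2z^2+O(z)\}$. Cover $B\cap\{\|x\|\le2z\}$ by $O(z^k)$ unit balls centred at its points. Let $N$ be one such ball, with centre $x$, and put $f=\Pi_ix$. The normal density gives

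$$P_0(U\in N)\le\exp\{-(\|f\|^2+d_i(x)^2)/2+O(z)\}.$$

On $N$ we have $dP_f/dP_0\ge\exp(\|f\|^2/2-2z)$. Also $P_f(i\in\hat K)\le\alpha\le e^{-z^2/2}$. Therefore

$$P_0(i\in\hat K,\ U\in N)\le\exp\{-(\|f\|^2+z^2)/2+2z\}.$$

Take the smaller of the two bounds and sum over the balls. ∎

**Proof of Theorem 3.2.** Let $\beta(\gamma)=P_\gamma(\bar\chi>\bar c)$. Ehrhard's (1983) inequality states that $\Phi^{-1}\circ P_0$ is concave under Minkowski averages of convex sets. Applied to translates of the acceptance region, it shows that $\Phi^{-1}(\beta(\gamma))$ is convex. This function lies above its tangent at zero, so

$$\beta(\gamma)\ge\Phi(\langle g_\alpha,\gamma\rangle-z),\qquad g_\alpha=E_0\{U\mathbb 1(\bar\chi>\bar c)\}/\phi(z).\tag{A.4}$$

We claim that $g_\alpha\to\bar v$. The chi-bar-square formula (Silvapulle and Sen, 2005, Section 3.4) is

$$\alpha=\sum_{j=1}^kp_j\Pr(\chi_j^2>\bar c^2),$$

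with fixed weights $p_j$ and $p_k=P_0(U\in\mathcal C)>0$. The last term dominates as $\alpha\to0$. It is the probability of $\{U\in\mathcal C,\|U\|>\bar c\}$, so the rest of the rejection region has probability $o(\alpha)$. Splitting at $\|U\|=2z$ shows that this rest contributes $o(z\alpha)$ to the expectation in (A.4). Since the length and direction of $U$ are independent, the main part contributes $z\alpha\{\bar v+o(1)\}$. The claim follows from $\phi(z)\sim z\alpha$.

Suppose $\langle\bar v,e_i\rangle<d_i(e_i)$, and put $w=(e_i-\Pi_ie_i)/d_i(e_i)$. The rule that selects $i$ when $w'S>z$ is valid. Along $se_i$, its power has slope $\phi(z)d_i(e_i)$ at zero, while $\beta$ has slope $\phi(z)\langle g_\alpha,e_i\rangle$. Both equal $\alpha$ at zero, so (3.1) fails for small $\alpha$.

Now assume the first hypothesis of the theorem, and put $D=D(u)=\max_id_i(u)$. For unit $u\in\mathcal C$,

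$$\langle\bar v,u\rangle>\sum_iu_id_i(e_i)\ge D.$$

By compactness, there is $\eta>0$ with $D+5\eta\le\langle\bar v,u\rangle\le1$ for all such $u$. For small $\alpha$, (A.4) gives

$$\beta(su)\ge\Phi\{s(D+4\eta)-z\},\qquad s\ge0.\tag{A.5}$$

Put $L=\eta^{-2}\log k$. We treat three ranges of $s$. All estimates are uniform in $u$ and in the valid rule.

*Range 1: $0<s\le L/z$.* We may assume $s\le1$ and $\eta z>1$. Let $B$ be the event that some $i\in\hat K$ has $\|\Pi_iU\|>\eta z$ or $d_i(U)>(1+\eta)z$. By Lemma A.1,

$$P_0(B)\le\exp\{-(1+\eta^2)z^2/2+O(z)\}.$$

Hölder's inequality then gives $E_0(\mathbb 1_B\|U\|e^{\|U\|})\le\alpha$ for small $\alpha$.

On $\{\hat K\ne\emptyset\}\setminus B$, (A.3) gives $\langle u,U\rangle\le(D+2\eta)z$. On $B$, the likelihood ratio $dP_{su}/dP_0$ is at most $1+s\|U\|e^{\|U\|}$. As $P_0(\hat K\ne\emptyset)\le\alpha$,

$$P_{su}(\hat K\ne\emptyset)\le\alpha\{e^{sz(D+2\eta)}+s\}\le\alpha e^{sz(D+3\eta)}.$$

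By (A.5) and (A.2), $\beta(su)\ge\alpha e^{s(D+4\eta)(z-1)}$, which is strictly larger.

*Range 2: $L/z\le s\le\bar c$.* For small $\alpha$, $s(D+4\eta)\le(1-\eta/2)z$. By (A.2) and Lemma 2.2(iii),

$$\Phi\{s(D+4\eta)-z\}\ge e^{2\eta^2sz}\Phi(sD-z)>k\Phi(sD-z)\ge P_{su}(\hat K\ne\emptyset).$$

Together with (A.5), this proves (3.1) in this range. It also shows that $P_{\bar cu}(\hat K\ne\emptyset)<1/2$.

*Range 3: $s>\bar c$.* By the last inequality and (A.1),

$$P_{su}(\hat K\ne\emptyset)<\Phi(s-\bar c)=P_{su}(u'S>\bar c)\le\beta(su).\qquad∎$$

**Proof of Theorem 4.1.** (i) By (A.1), applied in both directions, the exponent is the same for every fixed $\gamma$. We take $\gamma=0$.

By Lemma 2.2(i), a gated rule selects only at points $x$ with $\langle u,x\rangle>z$ for some unit $u\in\mathcal C$. Write $x=f+w$ with $f=\Pi_ix$. Let $a$ be the positive part of $\langle u,w\rangle/\|w\|$, with $a=0$ if $w=0$. Then $a\le\sigma_i$ by (A.3), and orthogonality gives

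$$z\le a\|w\|+\sqrt{1-a^2}\,\|f\|.$$

With $n=\max(\|w\|,z)$, the Cauchy–Schwarz inequality yields

$$2z\le(1+a)n+\sqrt{1-a^2}\,\|f\|\le\{2(1+a)Q_i(x)\}^{1/2}.$$

Thus $Q_i(x)\ge2z^2/(1+\sigma_i)$. By Lemma A.1, uniformly in $J$,

$$P_0(i\in\hat K)\le\exp\{-z^2/(1+\sigma_i)+O(z)\}.\tag{A.6}$$

For attainment, let $u^{(i)}$ attain $\sigma_i$, and put $w^{(i)}=(u^{(i)}-\Pi_iu^{(i)})/\sigma_i$. Select $i$ when $\bar\chi>\bar c$ and $\langle w^{(i)},U\rangle>z_{\alpha/k}$. This rule is gated, and it is valid by Bonferroni's inequality.

Under $P_0$, the variables $X=\langle u^{(i)},U\rangle$ and $Y=\langle w^{(i)},U\rangle$ are standard normal with correlation $\sigma_i$. Put $t=\max(\bar c,z_{\alpha/k})\sim z$. Index $i$ is selected if $X+Y>2t+1$ and $|X-Y|\le1$. These two events are independent, and their intersection has probability $\exp\{-z^2(1+o(1))/(1+\sigma_i)\}$.

(ii) If $\mathcal G\ge0$, take $u=\mathcal Ge_i$ in (2.2).

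Conversely, suppose every $\sigma_i=1$. Let the $i$th column of $V\ge0$ be a vector as in (2.2). The minimizer $x_0$ of $x'Jx$ on the unit simplex satisfies $Jx_0\ge(x_0'Jx_0)1_K>0$. A small perturbation gives $x>0$ with $Jx>0$.

The matrix $M=\operatorname{diag}(x)JV$ has non-positive off-diagonal entries and positive column sums $(Jx)'V$. Hence $M=(I-N)\Lambda$, where $\Lambda$ is positive diagonal and $N\ge0$ has column sums below one. It follows that $M^{-1}=\Lambda^{-1}\sum_{n\ge0}N^n\ge0$. Therefore $\mathcal G=VM^{-1}\operatorname{diag}(x)\ge0$. ∎

**Proof of Theorem 4.2.** All estimates below are uniform in $J$.

(i) Algorithm 1 selects exactly when it rejects, and it is admissible by Lemma 2.1. It remains to prove validity.

We have $c\ge z$, and $P_0(S_i+S_j>2z)=o(\alpha)$ for $i\ne j$. Bonferroni's inequalities give $k\Phi(-c)\sim\alpha$, so $c\sim z$. The FWER is $\alpha$ at $\gamma=0$ and zero when $\gamma>0$. Otherwise let $\gamma$ have $m\in\{1,\dots,k-1\}$ positive entries, the largest being $\gamma_j$. Fix $\varepsilon>0$ with $(1+\varepsilon)b<b_k$.

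If $\gamma_j\le(1+\varepsilon)z$, the score of each true hypothesis has mean at most $m(1+\varepsilon)b/z$. The FWER is then at most

$$\alpha\{(1-m/k)e^{m(1+\varepsilon)b}+o(1)\}.$$

This is below $\alpha$, because $1-m/k\le(1-1/k)^m=e^{-mb_k}$.

If $\gamma_j>(1+\varepsilon)z$, selecting a true hypothesis $i$ requires $(1+\varepsilon)S_i-\varepsilon S_j>z$. This variable has mean at most $-\{\varepsilon+\varepsilon^2-o(1)\}z$ and variance at most $(1+\varepsilon)^2+\varepsilon^2$. Since $(1+\varepsilon+\varepsilon^2)^2>(1+\varepsilon)^2+\varepsilon^2$, the probability is $o(\alpha)$, uniformly in $\gamma$.

(ii) Suppose a consonant procedure has an admissible global test. Up to a null set, $R=\{\hat K\ne\emptyset\}$ is then an upper set in $S$, with $P_0(R)=\alpha$ and $R\subseteq\{\bar\chi>z\}$. Fix $\varepsilon\in(0,1)$ with $(1-\varepsilon)b>b_k$, and put $\eta=\varepsilon^2/8$. The likelihood ratio gives, for $t\ge0$ and any event $H$,

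$$P_\gamma\{H,\ S_l-(J\gamma)_l\ge t\}\le e^{-t^2/2}P_{\gamma+te_l}(H).\tag{A.7}$$

*Step 1.* Since $J\ge0$, a unit vector $u\in\mathcal C$ has $\sum_lu_l^2\le1$. Hence $\sum_l\max(S_l,0)^2>z^2$ on $R$. If $i\in\hat K$ and $S_i\le(1-\eta)z$, some $l\ne i$ must have $S_l\ge z\sqrt{\eta/k}$. By (A.7) and validity,

$$P_0\{i\in\hat K,\ S_i\le(1-\eta)z\}\le k\alpha e^{-\eta z^2/(2k)}=o(\alpha).$$

*Step 2.* Choose $j$ with $P_0(\hat\imath=j)\le\alpha/k$, and let $I=\{i\ne j:J_{ij}\le\eta\}$. For $i\notin I\cup\{j\}$, (2.3) and (A.6) give $P_0(i\in\hat K)=o(\alpha)$. By Step 1, the upper set

$$E=R\cap\bigcup_{i\in I}\{S_i>(1-\eta)z\}$$

satisfies $\{1-1/k-o(1)\}\alpha\le P_0(E)\le\alpha$.

Take $\gamma=(1-\varepsilon)ze_j$, so that $J\gamma\ge\{(1-\varepsilon)b/z\}1_K$. By Lemma 2.2(ii) and (A.2),

$$P_\gamma(E)\ge\alpha\{(1-1/k)e^{(1-\varepsilon)b}-o(1)\}.\tag{A.8}$$

*Step 3.* For $i\in I$ we have $(J\gamma)_i\le\eta z$. Put $t=(1-2\eta)z$, and note that $d_j(\gamma+te_i)\le(1-\varepsilon)z$. By (A.7) and Lemma 2.2(iii),

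$$P_\gamma\{j\in\hat K,\ S_i>(1-\eta)z\}\le e^{-t^2/2}\Phi(-\varepsilon z)\le e^{-(1+\varepsilon^2/2)z^2/2}=o(\alpha).$$

Thus $P_\gamma(E,\ j\in\hat K)=o(\alpha)$. On the rest of $E$ a true hypothesis is selected. By (A.8), the FWER exceeds $\alpha$ for small $\alpha$, a contradiction. ∎

**Proof of Theorem 4.3.** (i) Let $I$ be a uniformly random subset of $K$ of size $m$. At $\gamma=\delta1_I$, every admissible test has power at least $\Phi(rm\delta-z)$, by Lemma 2.2(ii).

Write $p(I,j)=P_{\delta1_I}(\hat\imath=j)$ and $G(p)=\Phi\{\Phi^{-1}(p)+\delta\}$. The function $G$ is increasing and concave. Validity and (A.1) give

$$P_{\delta1_I}(\hat K\ne\emptyset)\le\alpha+\sum_{j\in I}G\{p(I\setminus\{j\},j)\}.$$

If $j$ is uniform on $I$, the pair $(I\setminus\{j\},j)$ is uniform over the pairs $(I',j)$ with $|I'|=m-1$ and $j\notin I'$. For each $I'$, validity gives $\sum_{j\notin I'}p(I',j)\le\alpha$. By Jensen's inequality, the right side above has mean at most $\alpha+mG\{\alpha/(k-m+1)\}$. Some $I$ meets this bound, which proves (4.1).

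For the limit, put $L=rk/\sqrt{\log k}$, $m=\lceil k/\sqrt L\rceil$ and $\delta=1/\sqrt{\log k}$. Then $rm\delta\ge\sqrt L\to\infty$ and $m/k\to0$. Since $\delta z_{\alpha/(k-m+1)}$ is bounded, the last term of (4.1) is $O(m/k)$.

(ii) Algorithm 2 selects exactly when it rejects, and it is admissible by Lemma 2.1. If $\gamma_1>0$, its FWER is at most $\alpha/2$ by Bonferroni's inequality. Assume $\gamma_1=0$.

The matrix $\mathcal G=J(r)^{-1}$ has non-positive off-diagonal entries and common diagonal $\omega^2\le1/(1-r)$. As $r\le1/6$, we have $\omega\le3/2$. Put $\tau=\phi(y)\sum_j\gamma_j/\omega$. Let $A_0$ be the event that $U_j\le\omega y$ for all $j\ge2$ with $\gamma_j=0$. Define $A_1$ in the same way for the indices with $\gamma_j>0$.

Slepian's (1962) inequality states that normal lower-orthant probabilities do not decrease when covariances increase with the variances held fixed. It gives $P_\gamma(A_0\cap A_1)\le P_\gamma(A_0)P_\gamma(A_1)$ and

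$$P_\gamma(A_1)\le\prod_{j:\gamma_j>0}\Phi(y-\gamma_j/\omega)\le e^{-\tau},$$

where the last step uses the concavity of $\log\Phi$. Therefore

$$P_\gamma(A_0\setminus A_1)\ge(1-\alpha/2)(1-e^{-\tau}).$$

No error occurs on $A_0\setminus A_1$. This event is independent of $S_1$, because $\operatorname{Cov}(S,U)=I$. Concavity of $\log\Phi$ and the bound on $r$ also give

$$P_\gamma(S_1>z)\le\alpha\exp\Big\{\frac{r\phi(z)}{\alpha}\sum_j\gamma_j\Big\}\le\alpha e^{\tau/2}.$$

With $x=e^{\tau/2}\ge1$, we obtain

$$\mathrm{FWER}\le\min(1,\alpha x)\{\alpha/2+(1-\alpha/2)x^{-2}\}.$$

For $x\ge1/\alpha$ this is at most $\alpha/2+\alpha^2\le\alpha$. On $[1,1/\alpha]$ it equals $\alpha\{\alpha x/2+(1-\alpha/2)/x\}$, which is convex and at most $\alpha$ at both endpoints. ∎

## References

Bittman, R.M., Romano, J.P., Vallarino, C., Wolf, M., 2009. Optimal testing of multiple hypotheses with common effect direction. *Biometrika* 96, 399–410.

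Borell, C., 1975. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae* 30, 207–216.

Cavaliere, G., Lu, Z.-H., Rahbek, A., Yang, Y., 2021. MinP score tests with an inequality constrained parameter space. arXiv:2107.06089.

Cohen, A., Sackrowitz, H.B., 2005. Decision theory results for one-sided multiple comparison procedures. *Annals of Statistics* 33, 126–144.

Eaton, M.L., 1970. A complete class theorem for multidimensional one sided alternatives. *Annals of Mathematical Statistics* 41, 1884–1888.

Ehrhard, A., 1983. Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica* 53, 281–301.

Gabriel, K.R., 1969. Simultaneous test procedures: some theory of multiple comparisons. *Annals of Mathematical Statistics* 40, 224–250.

Goeman, J.J., Hemerik, J., Solari, A., 2021. Only closed testing procedures are admissible for controlling false discovery proportions. *Annals of Statistics* 49, 1218–1238.

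Keller, N., Mossel, E., Sen, A., 2012. Geometric influences. *Annals of Probability* 40, 1135–1166.

Lehmann, E.L., Romano, J.P., 2005. *Testing Statistical Hypotheses*, 3rd ed. Springer.

Li, L., Dong, Y., 2026. Minimax regret and monotone optimality in multiple testing. arXiv:2611.03155.

Lu, Z.-H., 2019. Extending MinP tests for global and multiple testing. arXiv:1911.04696 (revised version).

Romano, J.P., Shaikh, A., Wolf, M., 2011. Consonance and the closure method in multiple testing. *International Journal of Biostatistics* 7, Article 12.

Rosenblum, M., 2014. Uniformly most powerful tests for simultaneously detecting a treatment effect in the overall population and at least one subpopulation. *Journal of Statistical Planning and Inference* 155, 107–116.

Rosenblum, M., Liu, H., Yen, E.-H., 2014. Optimal tests of treatment effects for the overall population and two subpopulations in randomized trials, using sparse linear programming. *Journal of the American Statistical Association* 109, 1216–1228.

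Silvapulle, M.J., Sen, P.K., 2005. *Constrained Statistical Inference*. Wiley.

Slepian, D., 1962. The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal* 41, 463–501.

Stein, C., 1956. The admissibility of Hotelling's $T^2$-test. *Annals of Mathematical Statistics* 27, 616–623.
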